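\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[nocompress]{cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\PC}{\mathrm{PC}}
\newcommand{\CC}{\mathrm{CC}}

\begin{document}
\title{A Short Proof of Decision-Target Reversal
by Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{\begin{abstract}
When labels tend to be missing near the decision boundary, a partially
classified sample can outperform a completely classified one at some
misclassification costs and be outperformed at others. Setoudehtazangi
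and McLachlan showed by a limiting argument that, in symmetric Gaussian
discrimination, this reversal occurs at every class separation and every
missing-label proportion once the missingness mechanism is strong enough.
We give a short, self-contained proof of their theorem that takes no
limit in the mechanism. One integration by parts bounds the information
in the missingness indicator from below in terms of a covariance, and
monotonicity of the logistic function shows that this covariance cannot
shrink as the mechanism strengthens. The intercept that fixes the
missing-label proportion cancels from the calculation. The argument also
gives an explicit sufficient strength and shows that the information
gained grows linearly with the strength.
\end{abstract}
\begin{IEEEkeywords}
Partially classified data, informative label missingness,
decision-target reversal, Fisher information, Stein's identity.
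\end{IEEEkeywords}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\label{sec:introduction}

In a partially classified sample, some feature observations come without
their class labels. If labels are removed completely at random, the
discriminant rule is estimated less efficiently than from the fully
labelled sample \cite{oneill1978}. In practice, the unlabelled
observations are often those that are hardest to classify. The absence
of a label then indicates that the decision boundary is nearby, and the
mechanism is not ignorable in the sense of Rubin~\cite{rubin1976}.

Ahfock and McLachlan~\cite{ahfock2020} found that modelling such a
mechanism can give partial classification (PC) a smaller asymptotic
error rate than complete classification (CC). Wang, Wu and
McLachlan~\cite{wang2026} developed the underlying information
decomposition for general models. Setoudehtazangi and
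McLachlan~\cite{sm2026multiclass} treated multiclass risk and studied
numerically how strong the mechanism must be for PC to become favourable
at a given missing-label proportion.

Unequal error costs move the Bayes boundary \cite{elkan2001}, and with it
the parameter direction that matters for classification. Setoudehtazangi
and McLachlan~\cite{sm2026reversal} showed that this can change which
experiment is preferable, an effect they named \emph{decision-target
reversal}. Their main result \cite[Theorem~5]{sm2026reversal} concerns
two equally probable Gaussian classes with separation $\Delta$ and the
missing-label probability
\[
q_a(y)=\expit\{\xi_0(a)-a\Delta^2y^2\},
\]
where $\xi_0(a)$ holds the missing-label proportion at $\gamma$. For all
large $a$, PC estimates the discriminant intercept better than CC and
the slope worse, so the risk ordering depends on the costs. The purpose
of this paper is to give a simpler proof of that theorem.

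The difficulty lies in the intercept information supplied by the
missingness indicator $M$, which is
\[
G(a)=4a^2\Delta^2E[q_a(Y)\{1-q_a(Y)\}Y^2].
\]
The factor $a^2$ grows, but $q_a(1-q_a)$ becomes negligible outside
narrow transition layers. (A similar saturation is noted in
\cite{wang2026} for entropy-based mechanisms.) The position of the layers
depends on the implicitly defined $\xi_0(a)$, so a direct evaluation has
to locate them and then estimate their contribution.

We avoid both steps by working with $K(a)=-\Cov(M,Y^2)$. Integration by
parts gives
\[
G(a)\geq\frac{2aK(a)}{E(Y^2)}>0.
\]
Moreover, $K$ is nondecreasing, simply because $\expit$ is increasing and
all the $q_a(Y)$ have the same mean. Hence $G$ grows at least linearly,
whereas the intercept information lost with the labels is at most
$\gamma/4$.

The proof in \cite{sm2026reversal}, the only earlier one known to us, is
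described there as a limiting argument for large $a$. It builds on an
information decomposition with a Schur-complement adjustment for the
missingness parameters. Its details are in a supplement that we have not
been able to consult, so our comparison rests on the account in the main
article. The present proof needs no limit in $a$ and no estimate of
$\xi_0(a)$, and rescaling one nuisance parameter makes the
Schur-complement adjustment vanish. No result of \cite{sm2026reversal} is
assumed.

The individual tools are classical. The integration by parts is a form of
Stein's identity \cite{stein1981}; see Ernst, Reinert and
Swan~\cite{ernst2019} for general covariance identities of this type. The
monotonicity step is the familiar monotonicity of the mean map of an
exponential family \cite{brown1986}. The information calculation uses
parameter orthogonality \cite{cox1987} and the representation of an
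observed score as a conditional expectation \cite{louis1982}. Our
contribution is to combine them into the lower bound on $G(a)$ and the
resulting proof.

Section~\ref{sec:risk} reduces the risk comparison to a comparison of
covariance matrices. Section~\ref{sec:missingness} gives the information
matrices and the reversal theorem, and Section~\ref{sec:discussion}
discusses the scope of the argument. All proofs appear in the
supplementary sections at the end of this paper, with the main argument
in Section~\ref{sec:proof-main}.

\section{Cost-dependent classification risk}
\label{sec:risk}

Write $\expit(x)=1/(1+e^{-x})$, with inverse $\logit$, and let $\phi$ and
$\Phi$ be the standard normal density and distribution function. The
label $Z\in\{1,2\}$ and the feature $Y\in\mathbb R$ follow the model
\begin{equation}
\begin{aligned}
\Pr(Z=1)&=\expit(b),\\
Y\mid Z=1&\sim N(\delta/2,1),\\
Y\mid Z=2&\sim N(-\delta/2,1).
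\end{aligned}
\label{eq:model}
\end{equation}
Both coordinates of
$\bm\beta=(b,\delta)^\top\in\mathbb R\times(0,\infty)$ are unknown. The
true value is $\bm\beta^\star=(0,\Delta)^\top$, and all expectations are
taken under the true distribution. We abbreviate
\[
\mu=\Delta/2,\qquad \sigma^2=E(Y^2)=1+\mu^2.
\]

Allocating a member of class~2 to class~1 costs $C_{12}>0$, and the
opposite error costs $C_{21}>0$. With $c=C_{12}/C_{21}$, the plug-in Bayes
rule chooses class~1 when $b+\delta y\geq\log c$. Denote its expected
loss by $R_C(\bm\beta)$, and put $R_C^*=R_C(\bm\beta^\star)$. The optimal
boundary is $t_C=(\log c)/\Delta$.

We need the following case of \cite[Proposition~1]{sm2026reversal}, whose
equal-cost version goes back to Efron~\cite{efron1975}.

\begin{proposition}
\label{prop:risk}
Let $m_C=\frac12C_{12}\phi(t_C+\mu)$. As
$\bm h=(h_0,h_1)^\top\to\bm0$,
\begin{equation}
R_C(\bm\beta^\star+\bm h)-R_C^*
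=\frac{m_C}{2\Delta}(h_0+t_Ch_1)^2+o(\|\bm h\|^2).
\label{eq:expansion}
\end{equation}
\end{proposition}

Supplementary Section~\ref{sec:proof-risk} contains a one-variable proof.

Suppose that $\sqrt n(\widehat{\bm\beta}-\bm\beta^\star)$ converges in
distribution to $N_2(\bm0,\bm V)$. By \eqref{eq:expansion},
$n\{R_C(\widehat{\bm\beta})-R_C^*\}$ has a limit distribution with mean
\begin{equation}
\frac{m_C}{2\Delta}\,(v_{00}+2t_Cv_{01}+t_C^2v_{11}).
\label{eq:first-order}
\end{equation}
This is the \emph{first-order deployment risk}. Since $R_C$ is bounded,
the left side of \eqref{eq:expansion} is at most a constant times
$\|\bm h\|^2$ on the whole parameter space. Thus \eqref{eq:first-order}
is also the limit of $n[E\{R_C(\widehat{\bm\beta})\}-R_C^*]$ whenever
$n\|\widehat{\bm\beta}-\bm\beta^\star\|^2$ is uniformly integrable. As in
\cite{sm2026reversal}, an experiment is assessed by taking $\bm V$ to be
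the inverse of its efficient information for $\bm\beta$.

\section{Information under label missingness}
\label{sec:missingness}

Let $M=1$ if the label is missing and $M=0$ otherwise. Given $Y$, the
indicator is independent of $Z$, and
\begin{equation}
\Pr(M=1\mid Y=y)=\expit\{\xi_0+\xi_1(b+\delta y)^2\}.
\label{eq:mechanism}
\end{equation}
Here $\xi_0$ and $\xi_1$ are unrestricted nuisance parameters. The true
value of $\xi_1$ is $-a$, where $a>0$ is the strength of the mechanism,
and $q(y)$ denotes the true value of \eqref{eq:mechanism}.

The CC experiment observes $(Y,Z)$ and has Fisher information
$\bm I_{\CC}$. The PC experiment observes $\{Y,M,(1-M)Z\}$. Its efficient
information $\bm I_{\PC}^{\mathrm{eff}}$ is the covariance matrix of the
score for $\bm\beta$ after subtraction of its projection on the nuisance
scores. The next statement retains the part of
\cite[Proposition~4]{sm2026reversal} that the theorem requires.

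\begin{proposition}
\label{prop:information}
Let $\gamma=E\{q(Y)\}$ and
\begin{equation}
G=4a^2\Delta^2E[q(Y)\{1-q(Y)\}Y^2].
\label{eq:G}
\end{equation}
Then $\bm I_{\CC}=\diag(\frac14,\frac14)$ and
$\bm I_{\PC}^{\mathrm{eff}}=\diag(J_0,J_1)$, where
\begin{equation}
J_0\geq\frac{1-\gamma}{4}+G,
\qquad 0<J_1<\frac14.
\label{eq:J}
\end{equation}
\end{proposition}

Supplementary Section~\ref{sec:proof-information} derives this directly
from the scores.

The slope is therefore always estimated less precisely under PC. For the
intercept to be estimated more precisely, it is enough that $G>\gamma/4$.

\subsection{Reversal at a fixed missing-label proportion}
\label{subsec:reversal}

Fix $\gamma\in(0,1)$. For each $a>0$, the function
$\xi_0\mapsto E\{\expit(\xi_0-a\Delta^2Y^2)\}$ is continuous and strictly
increasing, with limits $0$ and $1$. Hence exactly one $\xi_0(a)$
satisfies
\begin{equation}
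E\{q_a(Y)\}=\gamma,\quad
q_a(y)=\expit\{\xi_0(a)-a\Delta^2y^2\}.
\label{eq:calibration}
\end{equation}
This equation selects the true mechanism and places no constraint on the
fitted one. Let $G(a)$ and $\bm I_{\PC}^{\mathrm{eff}}(a)$ refer to this
mechanism, and define
\begin{align}
\bm D(a)&=\{\bm I_{\PC}^{\mathrm{eff}}(a)\}^{-1}-\bm I_{\CC}^{-1},
\notag\\
K(a)&=\gamma\sigma^2-E\{q_a(Y)Y^2\}.
\label{eq:K}
\end{align}
Thus $K(a)=-\Cov(M,Y^2)$. The following is
\cite[Theorem~5]{sm2026reversal}, with an explicit threshold.

\begin{theorem}
\label{thm:main}
Let $\Delta>0$ and $\gamma\in(0,1)$. Then $K(1)>0$, so that
\begin{equation}
a_0(\Delta,\gamma)=\max\left\{1,\frac{\gamma\sigma^2}{8K(1)}\right\}
\label{eq:a0}
\end{equation}
is finite. For every $a>a_0(\Delta,\gamma)$, the matrix $\bm D(a)$ is
diagonal and indefinite, with
\[
D_{00}(a)<0<D_{11}(a).
\]
The first-order deployment risk is smaller under PC than under CC when
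\begin{equation}
|\log c|<\Delta\sqrt{-D_{00}(a)/D_{11}(a)},
\label{eq:interval}
\end{equation}
and larger when the opposite strict inequality holds. In particular, each
ordering occurs for some positive cost ratios.
\end{theorem}

Supplementary Section~\ref{sec:proof-main} proves the theorem by showing
that $K$ is positive and nondecreasing and that, for all $a>0$,
\begin{equation}
\frac{2aK(a)}{\sigma^2}\leq G(a)\leq 2aK(a).
\label{eq:sandwich}
\end{equation}

\begin{remark}[Growth rate and a moment criterion]
For $a\geq1$ we have $K(1)\leq K(a)\leq\gamma\sigma^2$, so $G(a)$ is of
exact order $a$. Also,
$K(a)=\gamma\{\sigma^2-E(Y^2\mid M=1)\}$. By \eqref{eq:sandwich},
$G(a)>\gamma/4$, and hence reversal occurs, whenever
\[
\frac{E(Y^2\mid M=1)}{E(Y^2)}<1-\frac1{8a}.
\]
This condition says that the unlabelled features are sufficiently
concentrated around the equal-cost boundary. If it holds at one strength,
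it holds at all larger ones.
\end{remark}

\section{Discussion}
\label{sec:discussion}

Each assumption has a distinct role in the proof. Symmetry, together with
the unknown scale of the mechanism, confines the information in $M$ to
the intercept. The Gaussian density and the logistic form of $q_a$ make
that information comparable to $aK(a)$. The fixed missing-label
proportion, which complicates a direct asymptotic analysis, is what makes
$K$ monotone.

The threshold \eqref{eq:a0} is sufficient and is not claimed to be the
smallest possible. The scope is that of the original theorem: the true
class probabilities are equal, the midpoint and the within-class variance
are known, both models are correctly specified, and risks are compared to
first order. The multiclass expansion in \cite{sm2026reversal} is a
separate result and is not treated here.

\section*{Supplementary material}
\setcounter{section}{0}
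\renewcommand{\thesection}{S\arabic{section}}
\def\thesectiondis{\thesection}

\section{Proof of Proposition~\ref{prop:risk}}
\label{sec:proof-risk}

The rule that chooses class~1 when $y\geq s$ has risk
\[
\rho(s)=\tfrac12\{C_{21}\Phi(s-\mu)+C_{12}\Phi(-s-\mu)\}.
\]
Since $\rho'(s)=\frac12C_{21}\phi(s+\mu)(e^{\Delta s}-c)$, we have
$\rho'(t_C)=0$ and $\rho''(t_C)=\Delta m_C$. The plug-in rule at
$\bm\beta^\star+\bm h$ has threshold
\[
s=t_C-\frac{h_0+t_Ch_1}{\Delta+h_1},
\]
and Taylor's formula gives \eqref{eq:expansion}.\qed

\section{Proof of Proposition~\ref{prop:information}}
\label{sec:proof-information}

Put $X=1$ if $Z=1$ and $X=-1$ if $Z=2$. Up to a constant, the CC
log-likelihood is
\[
\tfrac12bX-\log\cosh(b/2)-\tfrac12(XY-\delta/2)^2,
\]
with score $\frac12(X,XY-\mu)^\top$ at $\bm\beta^\star$. The sign $X$ is
uniform and independent of $XY\sim N(\mu,1)$, which gives $\bm I_{\CC}$.

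For PC, use $\kappa=\xi_1\delta^2$ in place of $\xi_1$. This preserves the
span of the nuisance scores and changes the scores for $\bm\beta$ only by
elements of that span, so the efficient information is unchanged. The
logit of \eqref{eq:mechanism} becomes $\xi_0+\kappa(y+b/\delta)^2$, which
is free of $\delta$ at $b=0$.

The PC likelihood is the Bernoulli likelihood of $M$ given $Y$, multiplied
by the density of $(Y,Z)$ if $M=0$ and by the density of $Y$ if $M=1$.
The score of the last density is the conditional mean of the CC score
given $Y$, and $E(X\mid Y)=\tanh(\mu Y)$. Therefore, with
\[
T=(1-M)X+M\tanh(\mu Y),\quad \varepsilon=M-q(Y),
\]
the four scores are
\[
\begin{aligned}
S_b&=\tfrac12T-2a\Delta Y\varepsilon,
&\qquad S_{\xi_0}&=\varepsilon,\\
S_\delta&=\tfrac12(TY-\mu),
&S_\kappa&=Y^2\varepsilon.
\end{aligned}
\]
They are square integrable, and the two nuisance scores are linearly
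independent.

The map $(X,Y,M)\mapsto(-X,-Y,M)$ preserves the true distribution, changes
the sign of $S_b$ and fixes the other scores. Hence $S_b$ is orthogonal
to all three. Next, $E(\varepsilon\mid Y)=0$, and conditional independence
gives $E(T\mid Y,M)=\tanh(\mu Y)$, so also $E(T\varepsilon\mid Y)=0$.
Hence $S_\delta$ is orthogonal to both nuisance scores. No projection is
needed, and $\bm I_{\PC}^{\mathrm{eff}}$ is diagonal with entries
$J_0=E(S_b^2)$ and $J_1=E(S_\delta^2)$.

Using $E(T\varepsilon\mid Y)=0$ again, together with
$E(\varepsilon^2\mid Y)=q(Y)\{1-q(Y)\}$ and $T^2\geq1-M$, we get
\[
J_0=\tfrac14E(T^2)+G\geq\tfrac14(1-\gamma)+G.
\]
Finally, $2S_\delta$ is the conditional mean of the standard normal
variable $XY-\mu$ given the PC observation, so
\[
4J_1=1-E\{(X-T)^2Y^2\}.
\]
This is less than $1$ because $T\neq X$ on $\{M=1\}$. It is positive
because $2S_\delta=XY-\mu\neq0$ almost surely on $\{M=0\}$. Both events
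have positive probability, since $0<q<1$.\qed

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-main}

Inside expectations, $q_a$ stands for $q_a(Y)$.

\emph{Integration by parts.}
The density of $Y$ is $f(y)=\frac12\{\phi(y-\mu)+\phi(y+\mu)\}$. For
$w(y)=y+\mu\tanh(\mu y)$,
\[
w(y)f(y)=\tfrac12\{(y+\mu)\phi(y-\mu)+(y-\mu)\phi(y+\mu)\}.
\]
This function vanishes at $\pm\infty$ and has derivative
$(\sigma^2-y^2)f(y)$. Since $q_a$ is bounded and
$q_a'=-2a\Delta^2y\,q_a(1-q_a)$,
\[
\begin{aligned}
K(a)&=\int q_a\,(wf)'\,dy=-\int q_a'\,wf\,dy\\
&=2a\Delta^2E\{q_a(1-q_a)\,Yw(Y)\}.
\end{aligned}
\]
From $0\leq x\tanh x\leq x^2$ we have $y^2\leq yw(y)\leq\sigma^2y^2$. Thus
$K(a)>0$, and comparison with \eqref{eq:G} gives \eqref{eq:sandwich}.

\emph{Monotonicity.}
Let $a>s>0$. Because $\logit$ is increasing,
\[
\begin{aligned}
0&\leq E\{(q_a-q_s)(\logit q_a-\logit q_s)\}\\
&=(a-s)\Delta^2\{K(a)-K(s)\}.
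\end{aligned}
\]
The constant $\xi_0(a)-\xi_0(s)$ drops out here because
$E(q_a-q_s)=\gamma-\gamma=0$. Hence $K$ is nondecreasing.

\emph{Conclusion.}
For $a>a_0(\Delta,\gamma)$, these two facts give
\[
G(a)\geq\frac{2aK(1)}{\sigma^2}>\frac{\gamma}{4}.
\]
By Proposition~\ref{prop:information}, $J_0>\frac14>J_1>0$, and so
\[
\bm D(a)=\diag(J_0^{-1}-4,\;J_1^{-1}-4)
\]
has the stated signs. By \eqref{eq:first-order}, the first-order risk of
PC minus that of CC is a positive multiple of
$D_{00}(a)+t_C^2D_{11}(a)$. As $t_C=(\log c)/\Delta$, this is negative
under \eqref{eq:interval} and positive under the opposite strict
inequality.\qed

\begin{thebibliography}{13}

\bibitem{oneill1978}
T.~J. O'Neill, ``Normal discrimination with unclassified observations,''
\emph{J. Amer. Statist. Assoc.}, vol.~73, pp.~821--826, 1978.

\bibitem{rubin1976}
D.~B. Rubin, ``Inference and missing data,'' \emph{Biometrika}, vol.~63,
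pp.~581--592, 1976.

\bibitem{ahfock2020}
D.~Ahfock and G.~J. McLachlan, ``An apparent paradox: A classifier based
on a partially classified sample may have smaller expected error rate
than that if the sample were completely classified,''
\emph{Statist. Comput.}, vol.~30, pp.~1779--1790, 2020.

\bibitem{wang2026}
Y.-G. Wang, J.~Wu, and G.~J. McLachlan, ``Learning from
uncertainty-dependent missing labels for semi-supervised
classification,'' arXiv:2608.23960, 2026.

\bibitem{sm2026multiclass}
F.~Setoudehtazangi and G.~J. McLachlan, ``Informative label missingness in
multiclass classification: Information geometry and excess risk,''
arXiv:2608.30561, 2026.

\bibitem{elkan2001}
C.~Elkan, ``The foundations of cost-sensitive learning,'' in \emph{Proc.
17th Int. Joint Conf. Artif. Intell.}, 2001, pp.~973--978.

\bibitem{sm2026reversal}
F.~Setoudehtazangi and G.~J. McLachlan, ``Decision-target reversal under
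informative label missingness,'' arXiv:2610.25128, 2026.

\bibitem{stein1981}
C.~M. Stein, ``Estimation of the mean of a multivariate normal
distribution,'' \emph{Ann. Statist.}, vol.~9, pp.~1135--1151, 1981.

\bibitem{ernst2019}
M.~Ernst, G.~Reinert, and Y.~Swan, ``First order covariance inequalities
via Stein's method,'' arXiv:1906.08372, 2019.

\bibitem{brown1986}
L.~D. Brown, \emph{Fundamentals of Statistical Exponential Families}.
Hayward, CA: Institute of Mathematical Statistics, 1986.

\bibitem{cox1987}
D.~R. Cox and N.~Reid, ``Parameter orthogonality and approximate
conditional inference,'' \emph{J. Roy. Statist. Soc. B}, vol.~49,
pp.~1--39, 1987.

\bibitem{louis1982}
T.~A. Louis, ``Finding the observed information matrix when using the EM
algorithm,'' \emph{J. Roy. Statist. Soc. B}, vol.~44, pp.~226--233, 1982.

\bibitem{efron1975}
B.~Efron, ``The efficiency of logistic regression compared to normal
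discriminant analysis,'' \emph{J. Amer. Statist. Assoc.}, vol.~70,
pp.~892--898, 1975.

\end{thebibliography}
\end{document}
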